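# Exact subspace recovery from any constant fraction of the data through reweighted convex optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the recovery of a $d$-dimensional subspace from unlabeled points, only some of which lie in it. A theorem of Bako guarantees recovery by a convex program when the subspace carries nearly all of the weight. We first give the necessary and sufficient condition for that program. Our main result then removes the need for a dominant subspace. For every fixed $\delta>0$, a polynomial-time reweighting algorithm exactly recovers any subspace that holds a fraction $\delta$ of the data. Its points must be in a quantitative form of general position, and it must be denser than its extensions of dimension at most $(1+\delta)d$. These hypotheses are deterministic, are invariant under linear maps, and can be met with $O(d)$ points.**

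***Index Terms*—Subspace Clustering, Robust Subspace Recovery, Sparse Optimization.**

## I. Introduction

Let $y_1,\dots,y_N$ be nonzero points of $\mathbb R^n$. Some of them, the *inliers*, lie in an unknown subspace $\mathcal S$ of dimension $d<n$. The remaining points, the *outliers*, may belong to other subspaces or have no structure. The question is how large the fraction of inliers must be for $\mathcal S$ to be computable exactly and efficiently. In subspace clustering with $s$ subspaces, only a fraction $1/s$ is guaranteed.

Earlier answers fall into four groups.

*Convex relaxation.* Bako [1] and Lerman, McCoy, Tropp and Zhang [2] minimize a sum of residual norms over the convex hull of the orthogonal projectors. Both give sufficient conditions for exactness.

*The threshold $d/n$.* Under general position, the algorithms of Hardt and Moitra [3] and Tyler's estimator [4] succeed when the inlier fraction exceeds $d/n$. Lerman and Zhang [5] treat the case of equality. A reduction from small-set expansion in [3] indicates that $d/n$ cannot be passed without further assumptions.

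*Algebraic methods.* These lift the data to tensors [6], [7]. When inliers and outliers are both randomly perturbed, Bhaskara et al. [7] reach a fraction of about $(d/n)^\ell$, from on the order of $n^\ell$ points or more.

*Methods for special distributions.* List-decoding algorithms [8], [9] allow any constant fraction and arbitrary outliers. They need an inlier distribution with sum-of-squares certificates, such as a Gaussian, and their sample bounds are superlinear. For Gaussian clusters, [10] handles every arrangement with polynomially many points, and [11], [12] handle mixed linear regression. The analyses [13], [14] need few points, but assume uniformly distributed clusters and bounded affinities.

This note improves the recovery theorem [1, Theorem 2] in two ways. Theorem 1 replaces its hypothesis by an exact criterion. Theorem 3, the main result, lowers the required fraction to an arbitrary constant $\delta$ by using a sequence of reweighted programs. It needs $O(d)$ points, assumes no distribution, allows adversarial outliers subject to a counting condition, and runs in polynomial time with an exponent independent of $\delta$. To our knowledge, no earlier polynomial-time guarantee reaches arbitrarily small fractions at fixed $d/n$ from linearly many points with adversarial outliers.

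Several ingredients are borrowed. The reweighting rule comes from [1] and its interpretation as a descent method from [15]. We add a step based on the noncommutative Grothendieck inequality [16], in the spirit of [17], and a filtering step as in robust statistics [18]. The outer loop uses the Forster decomposition of [19]. The new element is Theorem 2, a covering property that holds for every dataset, together with its use to raise the inlier fraction.

## II. Description of the method

We write $\|\cdot\|$ for the Euclidean and spectral norms. Let $\Pi$ be the orthogonal projector onto $\mathcal S$, let $\mathscr I=\{j:y_j\in\mathcal S\}$, and let $m=|\mathscr I|$. Put $r_j(P)=\|(I-P)y_j\|$. For weights $w_j\ge0$, the program of [1], [2] is

$$\min_P\ f(P)=\sum_{j=1}^N w_j\,r_j(P)\quad\text{s.t.}\quad 0\preceq P\preceq I,\ \ \operatorname{tr}P=d.\tag{1}$$

### A. Exactness of a single program

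Suppose for this paragraph that $\sum_j w_j=1$ and $\max_j\|y_j\|=1$, and let $\omega$ be the weight of the outliers. The hypothesis of [1, Theorem 2] is that $2\omega\|\Delta\|<\sum_jw_j\|\Delta y_j\|$ for every nonzero symmetric $\Delta$ of trace zero. (The restriction $\|\Delta\|\le1$ in the definition of $r(Y)$ there must be omitted, because the proof rescales $\Delta$.) Taking $\Delta=ee^\top-\Pi/d$ with a unit vector $e\perp\mathcal S$ shows that this forces $\omega<1/(d+1)$.

To state the exact condition, write $y_j=(u_j,v_j)$ in orthonormal bases of $\mathcal S$ and $\mathcal S^\perp$. Define

$$H=\sum_{j\notin\mathscr I}w_j\frac{v_jv_j^\top}{\|v_j\|},\qquad G=\sum_{j\notin\mathscr I}w_j\frac{v_ju_j^\top}{\|v_j\|},\qquad\lambda=\|H\|,\qquad K=(\lambda^2I_d+G^\top G)^{1/2},$$

$$\chi=\min\Big\{\max_{j\in\mathscr I}\|z_j\|\ :\ z_j\in\mathbb R^d,\ \sum_{j\in\mathscr I}w_jz_ju_j^\top=K\Big\}.$$

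**Theorem 1.** *Suppose that the inliers of positive weight span $\mathcal S$. Then $\Pi$ solves* (1) *if and only if $\chi\le1$. If $\chi<1$, it is the only solution.*

*Proof.* Let $h(M)=\sum_{j\in\mathscr I}w_j\|Mu_j\|$. By polar decomposition, $\binom{\lambda I}{G}=OK$ with $O^\top O=I_d$. A feasible $P$ has the form

$$P=\begin{pmatrix}I-A&B^\top\\B&C\end{pmatrix},\qquad A,C\succeq0,\qquad\operatorname{tr}A=\operatorname{tr}C.$$

With $M=\binom AB$, the inliers contribute $h(M)$ to $f(P)$. For an outlier, $r_j(P)\ge\|v_j\|-v_j^\top(Bu_j+Cv_j)/\|v_j\|$. Since $\langle C,H\rangle\le\lambda\operatorname{tr}A$,

$$f(P)-f(\Pi)\ge h(M)-\langle B,G\rangle-\lambda\operatorname{tr}A=h(M)-\langle M,OK\rangle.$$

For optimal $z_j$ we have $\langle M,OK\rangle=\sum_{j\in\mathscr I} w_j(Oz_j)^\top Mu_j\le\chi h(M)$. Also, $h(M)=0$ only if $M=0$, and then $P=\Pi$. This proves sufficiency and uniqueness.

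Now let $\chi>1$. Then $K$ lies outside the compact convex set $\{\sum_{j\in\mathscr I} w_jz_ju_j^\top:\|z_j\|\le1\}$, whose support function is $h$. Hence $\langle M_0,K\rangle>h(M_0)$ for some $M_0$. Write $OM_0=\binom{A_0}{B}$ and put $A=(A_0^\top A_0)^{1/2}$. Then $\operatorname{tr}A\ge\operatorname{tr}A_0$ and $h\binom AB=h(M_0)$.

Let $C=(\operatorname{tr}A)ee^\top$, where $e$ is a top unit eigenvector of $H$. The curve

$$P(t)=\exp(t\Omega)\begin{pmatrix}I-tA&0\\0&tC\end{pmatrix}\exp(-t\Omega),\qquad\Omega=\begin{pmatrix}0&-B^\top\\B&0\end{pmatrix},$$

starts at $\Pi$ and is feasible for small $t\ge0$. The right derivative of $f(P(t))$ at zero is

$$h(M_0)-\langle B,G\rangle-\lambda\operatorname{tr}A\le h(M_0)-\langle M_0,K\rangle<0.\qquad\square$$

### B. Reweighting

We count real arithmetic operations, and treat eigendecompositions and solutions of (1) as exact polynomial-time primitives. Randomized subroutines are assumed to succeed, which they do with high probability. A *densest subset* of a family of nonzero points is a nonempty subfamily that maximizes the ratio of cardinality to rank. We recall three known facts.

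**Lemma 1.** *The following tasks can be performed in randomized polynomial time.*

1) *Given a positive semidefinite quadratic form $q$ on $\mathbb R^{n\times n}$, find an orthogonal matrix $X$ with $\max_{\|X'\|\le1}q(X')\le C_0\,q(X)$. Here $C_0\ge1$ is an absolute constant* [16].
2) *Find a densest subset* [20].
3) *Let $\xi\in(0,1)$ be fixed, and let $(y_j)_{j\in J}$ be a densest subset of itself, with span $\mathcal U$. Find an invertible map $A$ on $\mathcal U$ such that $z_j=Ay_j/\|Ay_j\|$ satisfy $\sum_{j\in J}z_jz_j^\top\preceq(1+\xi)\frac{|J|}{\dim\mathcal U}I$* [21].

For 1), the algorithm of [16] maximizes a bilinear form over pairs of orthogonal matrices to within a constant factor. Apply it to the bilinear form of $q$ and keep the better of the two matrices. This suffices by Cauchy–Schwarz, since the unit ball is the convex hull of the orthogonal group. For 2), minimize the submodular function $\operatorname{rank}(J)-\mu|J|$ over nonempty $J$, for each of the at most $nN$ possible ratios $\mu$ of rank to cardinality.

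In this subsection $\|y_j\|\le1$, the parameters $\alpha,\tau$ lie in $(0,1/2]$, and $\alpha n\le d<n$. With a sufficiently large absolute constant $C_2$, set

$$\gamma=\frac{\alpha^2\tau^2}{8},\qquad\theta=\frac{\gamma\alpha^2\tau}{4\sqrt{C_0}},\qquad\nu=\frac{C_2}{\tau\theta^2},\qquad t=\frac{\tau}{5\nu}.$$

Each point carries a mass $\pi_j\in[0,1]$. Define

$$\psi(r)=\frac1{1+(r/\tau)^\nu},\qquad\varphi(r)=\int_0^r\psi,\qquad E(P)=\sum_j\pi_j\varphi(r_j(P)).$$

Let $\mathsf R(P)$ be a solution of (1) with weights $\pi_j\psi(r_j(P))$. When all masses equal one, this is the update (9) of [1] with $\zeta=\tau^\nu$.

Since $\varphi$ is concave, every $P\succeq0$ of trace $d$ satisfies

$$E(\mathsf R(P))-E(P)\le\sum_j\pi_j\psi(r_j(P))\big[r_j(\mathsf R(P))-r_j(P)\big]\le0.\tag{2}$$

The last inequality does not require $P\preceq I$ (see also [22]). Indeed, the eigenvalues $\lambda_i$ of $P$ can be replaced by numbers in $[\min(\lambda_i,1),1]$ with sum $d$. This gives a feasible matrix and increases no residual.

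Given a feasible $P$, write $Q=I-P$, $r_j=r_j(P)$, $w_j=\pi_j\psi(r_j)$ and $W=\sum_jw_j$. For $X\in\mathbb R^{n\times n}$ and indices of positive mass, define

$$\kappa(X)=\frac{\operatorname{tr}(XP)}d,\qquad\Delta(X)=XP+PX^\top-2\kappa(X)P,$$

$$a_j=\frac{y_j^\top PQy_j}{r_j}\in[0,1],\qquad\ell_j(X)=-\frac{\langle Qy_j,\Delta(X)y_j\rangle}{r_j},\qquad q(X)=\sum_jw_j\ell_j(X)^2.$$

The linear form $\ell_j(X)$ is the derivative of the $j$th residual at $x=0$ along the curve

$$P_x=\frac{d\,(I+xX)P(I+xX)^\top}{\operatorname{tr}[(I+xX)P(I+xX)^\top]}.$$

**Algorithm 1** Covering by reweighted programs

1) *Initialization:* set all $\pi_j\leftarrow1$ and $\mathscr P\leftarrow\emptyset$. Let $P$ solve (1) with unit weights.
2) **Repeat**
   - Add $P$ to $\mathscr P$. Set $\pi_j\leftarrow0$ whenever $r_j(P)\le2\tau$.
   - If $\sum_j\pi_j\le\alpha N/2$, *return* $\mathscr P$.
   - Compute $X$ from $q$ by Lemma 1, and make the first applicable move:
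     - (a) If $\sum_jw_ja_j<\alpha\tau W$, set $P\leftarrow\mathsf R(P)$.
     - (b) If $q(X)\ge\theta^2W$, set $P\leftarrow\mathsf R(P')$, where $P'\in\{P_t,P_{-t}\}$ has the smaller energy $E$.
     - (c) Otherwise, set $\pi_j\leftarrow\pi_j-w_ja_j$ for all $j$ of positive mass.

**Theorem 2.** *Algorithm 1 stops with $|\mathscr P|\le T:=1+4/(\alpha\tau^\nu t^2)$. For every $d$-dimensional subspace $\mathcal S$, all but at most $\alpha N$ of the data points in $\mathcal S$ satisfy $\min_{P\in\mathscr P}r_j(P)\le2\tau$.*

*Proof.* When a move is made, every point of positive mass has $2\tau<r_j\le1$, and $W\ge\alpha\tau^\nu N/4$. The energy lies in $[0,N]$, and setting masses to zero cannot increase it. The bound on $|\mathscr P|$ therefore follows if each move lowers $E$ by at least $t^2W$.

*Move (a).* Let $\beta=2\alpha\tau^2$ and consider the feasible matrix $\tilde P=(1-\beta)P+\beta(d/n)I$. For vectors $b\ne0$ and $c$,

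$$0\le\|b+c\|-\|b\|-\frac{\langle b,c\rangle}{\|b\|}\le\frac{\|c\|^2}{2\|b\|}.\tag{3}$$

Using $y_j^\top Qy_j\ge r_j^2$ and $d/n\ge\alpha$, we obtain

$$r_j(\tilde P)-r_j\le\beta(a_j-2\alpha\tau)+\frac{\beta^2}{4\tau}.$$

Thus the weighted cost of $\tilde P$ is below that of $P$ by at least $\alpha^2\tau^3W\ge t^2W$. The matrix $\mathsf R(P)$ does at least as well, and (2) applies.

*Move (b).* We have $\|\Delta(X)\|\le4$ and $P_{\pm t}=P\pm t\Delta(X)+O(t^2)$ in spectral norm, where all implied constants are absolute. By (3),

$$h_j^\pm:=r_j(P_{\pm t})-r_j=\pm t\ell_j(X)+O(t^2/\tau).$$

In particular $|h_j^\pm|\le5t=\tau/\nu$ when $C_2$ is large. On $[\tau,2]$ we have $\nu/4\le-\psi'/\psi\le\nu/\tau$. Hence $-\psi'(x)\ge\nu\psi(r_j)/(4e)$ for $|x-r_j|\le\tau/\nu$, and Taylor's formula gives

$$\varphi(r_j+h_j^\pm)-\varphi(r_j)\le\psi(r_j)\Big[h_j^\pm-\frac{\nu}{22}(h_j^\pm)^2\Big].$$

Moreover $(h_j^\pm)^2\ge t^2\ell_j(X)^2/2-O(t^4/\tau^2)$, and $\nu t^4/\tau^2\le t^2$. Averaging over the two signs cancels the linear terms. For an absolute constant $C_1$ and $C_2\ge44(C_1+1)$, this leaves

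$$\frac{E(P_t)+E(P_{-t})}2-E(P)\le t^2\Big(\frac{C_1W}\tau-\frac{\nu q(X)}{44}\Big)\le-t^2W.$$

Now apply (2) to $P'$.

*Move (c).* The mass removed is $\sum_jw_ja_j\ge\alpha\tau W$, and $\varphi(r_j)\ge\tau/2$. So $E$ drops by at least $\alpha\tau^2W/2\ge t^2W$.

It remains to prove the covering property. Fix $\mathcal S$ and consider a move (c). We claim that there is a matrix $X'$ with $\|X'\|\le1$ such that

$$a_j\le\frac{|\ell_j(X')|}{\gamma}+\frac{2\gamma}\tau\quad\text{for every inlier of positive mass}.\tag{4}$$

Suppose first that $\kappa(I-\Pi)\ge\gamma/2$, and take $X'=I-\Pi$. For an inlier, $X'y_j=0$ and $X'Py_j=-X'Qy_j$. Therefore

$$r_j\ell_j(X')=\|X'Qy_j\|^2+2\kappa(X')\,y_j^\top PQy_j,$$

which gives $\ell_j(X')\ge\gamma a_j$.

Otherwise $\operatorname{tr}(\Pi Q)=d\,\kappa(I-\Pi)<\gamma d/2$. The compression of $Q$ to $\mathcal S$ then has at least $d/2$ eigenvalues in $[0,\gamma]$. By interlacing, so does $Q$. Let $X'$ be the corresponding spectral projector of $Q$. Then $\kappa(X')\ge(1-\gamma)/2\ge1/4$, and

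$$r_j\ell_j(X')=2\kappa(X')\,y_j^\top PQy_j-2y_j^\top X'PQy_j\ge\tfrac12r_ja_j-2\gamma.$$

Since $r_j>2\tau$, (4) holds in this case too.

Move (b) did not apply, so $q(X')\le C_0\theta^2W$. By (4) and Cauchy–Schwarz,

$$\sum_{j\in\mathscr I}w_ja_j\le\Big(\frac{\sqrt{C_0}\,\theta}\gamma+\frac{2\gamma}\tau\Big)W=\frac{\alpha^2\tau}2W\le\frac\alpha2\sum_jw_ja_j.$$

All moves (c) together therefore remove at most $\alpha N/2$ of inlier mass. At most $\alpha N/2$ of mass remains at the end. An inlier whose residual never falls to $2\tau$ has its whole unit of mass in these two totals. □

### C. Recovery from any constant fraction

Fix $\delta\in(0,1/2]$ and $\rho\in(0,1]$. Set

$$\eta=\frac{\delta^4}{1000},\qquad\alpha=\frac{\delta^3}{100},\qquad\tau=\frac{\delta^2\rho^2}{200},\qquad D=\Big\lceil\frac3{\delta^2}\Big\rceil,\qquad\varepsilon=\frac{\alpha\delta}{5T},$$

with $T$ as in Theorem 2. These numbers depend only on $\delta$ and $\rho$. The data may now have any nonzero norms.

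We make two assumptions on the inliers. The first is that of [1], and the second is a quantitative counterpart of it.

**Assumption 1.** *Any $d$ inliers are linearly independent.*

**Assumption 2.** *The inliers can be written as $y_j=c_jLx_j$, with scalars $c_j$, a linear bijection $L:\mathbb R^d\to\mathcal S$ and unit vectors $x_j$, so that every subspace of $\mathbb R^d$ of dimension at most $(1-\eta)d$ is within distance $\rho$ of at most $\varepsilon N$ of the $x_j$.*

The map $L$ is unknown to the algorithm and may be arbitrarily ill conditioned.

**Algorithm 2** Subspace recovery

1) *Initialization:* $\mathscr L\leftarrow\emptyset$. The only index set at level $0$ is $\{1,\dots,N\}$.
2) **For** $l=0,\dots,D-1$ and each index set at level $l$, cut the set into pieces by repeatedly removing a densest subset. For each piece $J$ with $|J|\ge\delta N/2$, let $\mathcal U$ be its span and proceed as follows.
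   - If $\dim\mathcal U\le(1+\delta)d$, add $\mathcal U$ to $\mathscr L$. Also add the span of a densest subset of all the original data points lying in $\mathcal U$.
   - If $(1+\delta)d<\dim\mathcal U\le d/\alpha$, compute $(z_j)_{j\in J}$ by Lemma 1 with $\xi=\delta/10$, and run Algorithm 1 on these points in $\mathcal U$. For each $P\in\mathscr P$, let $\mathcal V_P$ be spanned by the eigenvectors of $P$ with eigenvalue at least $1-\delta/10$. Put at level $l+1$ the set
   $$J_P=\{j\in J:\operatorname{dist}(z_j,\mathcal V_P)^2\le\delta/10\}.$$
3) *Return* $\mathscr L$.

**Theorem 3.** *Algorithm 2 returns at most $C(\delta,\rho)$ subspaces in time $C(\delta,\rho)\operatorname{poly}(N,n)$. Let $N\ge d/\varepsilon$, and let $\mathcal S$ be any $d$-dimensional subspace with $m\ge\delta N$ inliers satisfying Assumptions 1 and 2.*

1) *Whatever the outliers are, $\mathscr L$ contains a subspace $\mathcal U\supseteq\mathcal S$ with $\dim\mathcal U\le(1+\delta)d$.*
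2) *Suppose also that, for $1\le k\le\delta d$, every $(d+k)$-dimensional subspace containing $\mathcal S$ holds fewer than $km/d$ outliers. Then $\mathcal S\in\mathscr L$.*

*Proof.* Each index set has at most $2T/\delta$ successors, and the depth is $D$. This gives the bounds on time and list size.

*Step 1: the sets shrink.* For a piece $J$ on which Algorithm 1 is run and any subspace $\mathcal H\subseteq\mathcal U$, Lemma 1 gives

$$\sum_{j\in J}\|P_{\mathcal H}z_j\|^2\le\Big(1+\frac\delta{10}\Big)|J|\frac{\dim\mathcal H}{\dim\mathcal U}\le2N\frac{\dim\mathcal H}{\dim\mathcal U},\tag{5}$$

where $P_{\mathcal H}$ is the orthogonal projector onto $\mathcal H$. Since $\operatorname{tr}P=d$, we have $\dim\mathcal V_P\le d/(1-\delta/10)$. Taking $\mathcal H=\mathcal V_P$ yields

$$|J_P|\le\frac{1+\delta/10}{(1-\delta/10)^2(1+\delta)}|J|\le e^{-\delta/4}|J|.$$

Every set at level $D$ therefore has at most $e^{-3/(4\delta)}N<\delta N/2$ elements.

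Call a set at level $l$ *good* if it omits at most $6\alpha lN$ inliers. The set at level $0$ is good. Since $6\alpha D\le\delta/4$, no set at level $D$ is good. To prove 1), it is enough to show that a good set at level $l<D$ produces either the required $\mathcal U$ or a good set at level $l+1$.

*Step 2: one piece keeps almost all the inliers.* Consider the cutting of a good set. As long as at least $\delta N/2$ inliers remain, the next piece $J$ has $|J|/\operatorname{rank}J\ge\delta N/(2d)$. If its span does not contain $\mathcal S$, then by Assumption 1 it holds at most $\operatorname{rank}J\le2d|J|/(\delta N)$ inliers. Such pieces remove at most $2d/\delta\le\alpha N$ inliers in total, so more than $\delta N/2$ inliers always remain.

Hence there is a first piece $J$ whose span $\mathcal U$ contains $\mathcal S$. It contains all the remaining inliers, because adding a point of its span would increase its density. If $\dim\mathcal U\le(1+\delta)d$, we are done.

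Otherwise let $A$ be the map of Lemma 1 for this piece. Inequality (5) with $\mathcal H=A\mathcal S$ gives $d/\dim\mathcal U\ge\delta/4\ge\alpha$. So Algorithm 1 is run on $J$.

*Step 3: one successor is good.* Let $M$ be the positive multiple of $AL$ whose $\lceil\eta d\rceil$th largest singular value is $1$. For inliers in $J$ we have $z_j=\pm Mx_j/\|Mx_j\|$.

The norm $\|Mx\|$ is at least the distance from $x$ to the span of the last $d-\lceil\eta d\rceil$ right singular vectors. By Assumption 2,

$$\|Mx_j\|>\rho\quad\text{for all but }\varepsilon N\text{ inliers}.\tag{6}$$

Let $\mathcal H$ be the span of the first $\lceil\eta d\rceil-1$ left singular vectors, so that $\|(I-P_{\mathcal H})Mx_j\|\le1$. By (5), all but $3\eta N$ indices of $J$ have $\|P_{\mathcal H}z_j\|^2\le3/4$. For an inlier, this implies $\|Mx_j\|\le2$.

Apply Theorem 2 to the subspace $A\mathcal S$. At least $(\delta/2-\alpha-3\eta)N\ge\delta N/4$ inliers have both $\|Mx_j\|\le2$ and $\|(I-P)z_j\|\le2\tau$ for some $P\in\mathscr P$. A single $P$ serves at least $\delta N/(4T)>\varepsilon N$ of them. Let $R$ be the projector onto $\mathcal V_P^\perp$. These inliers satisfy $\|Rz_j\|\le20\tau/\delta$, and so

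$$\|RMx_j\|\le40\tau/\delta=\rho\sigma,\qquad\text{where }\sigma=\delta\rho/5.$$

Their vectors $x_j$ thus lie within $\rho$ of the span of the right singular vectors of $RM$ with singular value at most $\sigma$. By Assumption 2, this span has dimension greater than $(1-\eta)d$.

Let $\mathcal H'\subseteq\mathcal V_P^\perp$ be spanned by the left singular vectors of $RM$ with singular value greater than $\sigma$. Then $\dim\mathcal H'<\eta d$ and $\|(R-P_{\mathcal H'})M\|\le\sigma$. Consequently, *every* inlier in $J$ satisfies

$$\operatorname{dist}(z_j,\mathcal V_P)^2=\|Rz_j\|^2\le\|P_{\mathcal H'}z_j\|^2+\frac{\sigma^2}{\|Mx_j\|^2}.$$

By (5), the first term exceeds $\delta/20$ for at most $40\eta N/\delta=4\alpha N$ indices. By (6), the second exceeds $\delta/20$ for at most $\varepsilon N\le\alpha N$ indices. Together with Step 2, at most $6\alpha N$ inliers have been lost. So $J_P$ is good, and 1) is proved.

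*Step 4: exact recovery.* Let $\mathcal U$ be the span of the piece found in 1), and let $\mathcal V\subseteq\mathcal U$ be a nonzero subspace other than $\mathcal S$. Put $p=\dim(\mathcal V\cap\mathcal S)$ and $k=\dim\mathcal V-p$, so that $\dim(\mathcal V+\mathcal S)=d+k$ with $k\le\delta d$.

By Assumption 1 and $m>d$, the subspace $\mathcal V$ holds at most $pm/d$ inliers, with strict inequality if $0<p<d$. It holds no outliers if $k=0$, and fewer than $km/d$ if $k\ge1$. In all cases it holds fewer than $(m/d)\dim\mathcal V$ points. Hence $\mathscr I$ is the unique densest subset of the data in $\mathcal U$, and its span $\mathcal S$ is added to $\mathscr L$. □

The threshold $m/N>d/n$ of [3], [4] says that $\mathcal S$ has more points per dimension than the whole space. Condition 2) compares $\mathcal S$ only with its extensions by at most $\delta d$ dimensions. It places no restriction on the distances from the outliers to $\mathcal S$.

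## III. Special case of random data

Assumption 2 holds with linearly many points under a very weak density bound. Call a random point of $\mathcal S$ *$\Lambda$-diffuse* if, in the coordinates given by $L$, its direction has density at most $\Lambda^d$ with respect to the uniform probability on the sphere. The points of one subspace share the same $L$, but may have different laws.

Centered Gaussians with any covariance of range $\mathcal S$ are $1$-diffuse. Arbitrary points of the unit ball of $\mathbb R^d$, perturbed by $\mathcal N(0,\sigma^2I/d)$ noise, are $\Lambda$-diffuse with $\Lambda=\sqrt2\,e^{1/(2\sigma^2)}$. This is because their densities are at most $\Lambda^d$ times that of $\mathcal N(0,2\sigma^2I/d)$.

**Corollary 1.** *For $\delta\in(0,1/2]$ and $\Lambda\ge1$ there are constants $\rho$ and $C$ with the following property. Let $d\ge C$, and let $\mathcal S$ contain $m\ge\max(\delta N,Cd)$ independent $\Lambda$-diffuse inliers. The outliers may be chosen after seeing the inliers, provided that every set of at most $\delta d+1$ of them is linearly independent modulo $\mathcal S$. Then $\mathcal S\in\mathscr L$ with probability at least $1-e^{-m}$.*

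*Proof.* Assumption 1 holds almost surely. An extension of $\mathcal S$ by $k\le\delta d$ dimensions holds at most $k<km/d$ outliers. It remains to check Assumption 2.

Let $k=\lceil\eta d\rceil$. If $4\rho^2<\eta$, a uniform unit vector is within $2\rho$ of a fixed subspace of codimension $k$ with probability at most $(4e\rho^2/\eta)^{k/2}$ [23, Lemma 2.2]. Choose $\rho$ so that $\Lambda(4e\rho^2/\eta)^{\eta/2}\le1/e$. The corresponding probability for each $x_j$ is then at most $e^{-d}$.

The projectors of rank $d-k$ have a $\rho$-net in spectral norm of size at most $(3/\rho)^{d^2}$. So the probability that some subspace of codimension $k$ is within $\rho$ of more than $\varepsilon m$ points is at most

$$(3/\rho)^{d^2}\,2^m\,e^{-\varepsilon md}.$$

This is at most $e^{-m}$ for $C=4\varepsilon^{-1}\ln(3/\rho)$. The same choice gives $N\ge d/\varepsilon$. □

For the clustering problem of [1], no condition on proportions or angles remains.

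**Corollary 2.** *Let $s\ge2$ and $\delta\le1/s$, and take $C$ as in Corollary 1. Let $\mathcal S_1,\dots,\mathcal S_s$ have dimension $d\ge C$ and satisfy $\dim(\mathcal S_i\cap\mathcal S_l)<(1-\delta)d$ for $i\ne l$. Suppose that the data are independent and consist of at least $Cd$ $\Lambda$-diffuse points from each subspace. With probability at least $1-se^{-Cd}$, all the subspaces are recovered exactly by $s$ calls to Algorithm 2.*

*Proof.* With the stated probability, the event in the preceding proof holds for every cluster. The span of $\mathcal S_i$ and at most $\delta d$ points cannot contain another $\mathcal S_l$, so it almost surely misses any further point drawn from $\mathcal S_l$. Thus the condition on outliers holds.

The largest cluster has a fraction at least $1/s$, so its subspace is listed. A $d$-dimensional subspace outside the arrangement holds at most $s(d-1)<Cd$ points. Hence the listed $d$-dimensional subspace with the most points is one of the $\mathcal S_i$. Remove its points and repeat. □

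For comparison, Theorem 1 also determines when the unweighted program succeeds.

**Corollary 3.** *Take unit weights, fixed outliers, and $m$ independent $\mathcal N(0,\Pi)$ inliers. If $\min\{\|K\|_F^2/\|K\|^2,\ m-d\}/\log m\to\infty$, then $\chi\sqrt{m(m-d)}/\|K\|_F\to1$ in probability.*

*Proof.* Let $U$ have columns $u_j$, $j\in\mathscr I$, and put $b_j=(UU^\top)^{-1}u_j$. The choice $z_j=Kb_j$ minimizes $\sum_j\|z_j\|^2$ subject to $\sum_jz_ju_j^\top=K$. Therefore

$$\min_j\|Kb_j\|\le\chi\le\max_j\|Kb_j\|.$$

The matrix $(UU^\top)^{-1/2}U$ is uniform among matrices with orthonormal rows and is independent of $UU^\top$. For a fixed unit vector $e$, the variable $1/(e^\top(UU^\top)^{-1}e)$ is chi-square with $m-d+1$ degrees of freedom. Finally, $b_j$ is rotation invariant.

It follows that $\|Kb_j\|^2$ has the law of $\|Kg\|^2/(\|g'\|^2Z)$. Here $g'$ is standard Gaussian in $\mathbb R^m$, $g$ consists of its first $d$ coordinates, and $Z$ is an independent chi-square variable with $m-d+1$ degrees of freedom. By Bernstein's inequality, each of the three factors is within a ratio $1+o(1)$ of its mean with probability $1-o(1/m)$. A union bound over $j$ completes the proof. □

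Consider for instance the haystack model of [2], with inliers $\mathcal N(0,\Pi/d)$ and outliers $\mathcal N(0,I/n)$. Let $d/n\to c\in(0,1)$, $m/d\to a>1$ and $(N-m)/n\to b>0$. The norms $\|v_j\|$ of the outliers tend uniformly to $\sqrt{1-c}$. The limit of the largest singular value of a Gaussian matrix then gives $\lambda\to(\sqrt b+\sqrt{1-c})^2/\sqrt{1-c}$. Conditioning on the $v_j$ gives $\|G\|_F^2/d\to b$ and $\|G\|=O(1)$. By Corollary 3, the unweighted program is exact with probability tending to one if

$$a(a-1)>b+\frac{(\sqrt b+\sqrt{1-c})^4}{1-c},$$

and fails with probability tending to one under the reverse strict inequality.

For large $b$ the boundary is $a\sim b/\sqrt{1-c}$, whereas [2, Theorem 3.1] asks for $a>60b$. In particular, the unweighted program needs an inlier fraction bounded below in terms of $c$. Corollary 1 applies to every positive fraction once $m/d$ is large enough.

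## IV. Conclusion

We have determined when the convex program of [1], [2] is exact. We have also shown that a sequence of reweighted programs, combined with changes of coordinates, recovers a subspace from any constant fraction of linearly many points.

The main result has three limitations. The constants $1/\varepsilon$ and $C(\delta,\rho)$ are exponential in a power of $1/(\delta\rho)$, so the guarantee concerns high dimensions and is not a practical prescription. When $n\le(1+\delta)d$, as for hyperplanes in high dimension, its exact part does not improve on the threshold $d/n$. Finally, it treats noise-free inliers and a modified reweighting scheme. Noisy data and the unmodified iteration of [1] are not covered.
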